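# A Short Proof of a Sufficient Condition for Exact Support Recovery via Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Fang and Liu proved that orthogonal matching pursuit (OMP), stopped once the residual norm is at most $\varepsilon$, recovers the support of a $K$-sparse complex signal under noise of $l_2$-norm at most $\varepsilon$. Their hypotheses are that the restricted isometry constant $\delta=\delta_{K+1}$ is below $1/\sqrt{K+1}$ and that every nonzero entry exceeds $\varepsilon/\sqrt{1-\delta}+\sqrt{1+\delta}\,\varepsilon/(1-\sqrt{K+1}\,\delta)$ in magnitude. We give a short, self-contained proof with the same constants. Its selection step consists of the triangle inequality and a two-term Cauchy–Schwarz inequality. It needs no Schur complement, no isometry bound for projected matrices and no difference-of-squares identity. The same argument proves their theorem for $l_\infty$ bounded noise, with a smaller magnitude threshold when $K\ge2$, and their noiseless theorem.**

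***Index Terms*—Compressed sensing, orthogonal matching pursuit, restricted isometry property, support recovery**

## I. Introduction

### A. Overview

Orthogonal matching pursuit (OMP) [1] is a greedy method for locating the nonzero entries of a sparse signal. The data are a matrix $A=[\alpha_1,\dots,\alpha_N]\in\mathbb C^{n\times N}$ and the measurements

$$y=Ax+v.\tag{1}$$

Here $x\in\mathbb C^N$ is $K$-sparse, meaning that $\operatorname{supp}(x)=\{i:x_i\ne0\}$ has at most $K$ elements. The noise $v$ is called $l_2$ bounded if $\|v\|_2\le\varepsilon$, and $l_\infty$ bounded if $\|A^*v\|_\infty\le\varepsilon$. Table I states the algorithm. Ties may be broken arbitrarily.

**TABLE I: The OMP algorithm**

| Stage | Operation |
|---|---|
| Start | $k=0$, $\Lambda_0=\varnothing$, $x^0=0$, $r^0=y$. |
| Test | If $r^k$ meets the stopping criterion, return $\Lambda_k$ and $x^k$. |
| Select | Choose $j$ maximizing $\lvert\alpha_j^*r^k\rvert$ and set $\Lambda_{k+1}=\Lambda_k\cup\{j\}$. |
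| Fit | Let $x^{k+1}$ minimize $\lVert y-Ah\rVert_2$ over $h\in\mathbb C^N$ supported in $\Lambda_{k+1}$. |
| Update | Set $r^{k+1}=y-Ax^{k+1}$, increase $k$ by one and go to Test. |

The matrix $A$ has the *restricted isometry property* (RIP) of order $m$ if, for some $\delta_m\in[0,1)$, every $m$-sparse $h$ obeys

$$(1-\delta_m)\|h\|_2^2\le\|Ah\|_2^2\le(1+\delta_m)\|h\|_2^2.\tag{2}$$

The least such $\delta_m$ is the restricted isometry constant.

### B. Existing Results

Without noise, Davenport and Wakin [2] showed that $\delta_{K+1}<1/(3\sqrt K)$ guarantees recovery within $K$ iterations. Later sufficient conditions include $\delta_{K+1}<1/(\sqrt K+1)$ [3], [4] and, for unit-norm columns, $\delta_K+\sqrt K\delta_{K+1}<1$ [5]. Mo [6] obtained the sharp bound $\delta_{K+1}<1/\sqrt{K+1}$ from a difference-of-squares identity with a tuned parameter.

With $l_2$ bounded noise and the same sharp bound, Wen et al. [7] proved support recovery when the nonzero entries exceed $2\varepsilon/(1-\sqrt{K+1}\delta_{K+1})$ in magnitude. Liu, Fang and Liu [8, Theorem 1] lowered this threshold and worked over $\mathbb C$. Their theorem is the subject of this paper. Li and Wen [9] extended it to real block sparse signals.

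The proofs in [8] and [9] are the only ones we know for this threshold. Both transfer the RIP to a projected matrix, expand a parametrized difference of squares, and optimize the parameter.

### C. Paper Contribution

We prove [8, Theorem 1] without those three operations. The observation behind the proof is that the error in the correlations on the support and the error at a wrong index are disjoint parts of one vector. The RIP bounds the norm of that whole vector, so the two errors cannot both be as large as the RIP allows. Cauchy–Schwarz then gives the factor $\sqrt{K+1}$ directly.

Several ingredients come from earlier work.

- Replacing $x$ by the least-squares fit on its support, and the $l_2$ estimate for that fit, are taken from [8].
- Yang and de Hoog [5] also write the residual in the original columns and use the vanishing of its correlations at the selected indices. They estimate the correct and wrong correlations separately, which loses the sharp constant.
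- Property (p1) below is standard [10, Ch. 6]. Applying it once to a union of disjoint index sets is familiar from Foucart's analysis of hard thresholding pursuit [11].

Our contribution is to combine these in the selection step of OMP, in (12)–(14). Section II states the results, Section III proves them, and Section IV concludes.

*Notation:* We write $A^*$ for the conjugate transpose. For an index set $U$, $h_U$ and $A_U$ keep the entries or columns indexed by $U$. Throughout, $K\ge1$, $x$ is $K$-sparse, $A$ has the RIP of order $K+1$, and

$$S=\operatorname{supp}(x),\qquad s=|S|,\qquad \delta=\delta_{K+1},\qquad \tau=1-\sqrt{K+1}\,\delta .$$

We assume $x\ne0$. If $x=0$, each stopping criterion below is met at $k=0$ and OMP correctly returns the empty set.

## II. Main Results

The first statement is the main theorem of [8].

**Theorem 1:** Let $\|v\|_2\le\varepsilon$ and $\delta<1/\sqrt{K+1}$, and assume

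$$\min_{i\in S}|x_i|>\frac{\varepsilon}{\sqrt{1-\delta}}+\frac{\sqrt{1+\delta}\,\varepsilon}{1-\sqrt{K+1}\,\delta}.\tag{3}$$

If OMP is stopped as soon as $\|r^k\|_2\le\varepsilon$, it performs exactly $s\le K$ iterations and returns $S$.

The proof is in Section III-A.

*Remark 1:* In [8], this theorem rests on Lemmas 1, 3 and 4 of that paper. The first of these takes up equations (27)–(39) there, and the first and last use the monotonicity of Schur complements. The proof in [9] instead quotes an RIP bound for projected matrices. The proof below uses only two basic facts: the norm of a Hermitian matrix is its largest absolute eigenvalue, and a least-squares residual is orthogonal to the fitted columns.

Let $p$ and $q$ be the first and second terms on the right of (3). Then $q\ge p$, because $\sqrt{1-\delta^2}\ge1-\delta\ge\tau$. The proof also yields the following threshold, which is strictly below $p+q$ when $\delta,\varepsilon>0$.

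**Proposition 1:** Theorem 1 remains true with (3) replaced by

$$\min_{i\in S}|x_i|>\max\left\{2p,\ \sqrt{p^2+q^2}\right\}.\tag{4}$$

The proof is in Section III-B.

For $l_\infty$ bounded noise we keep the stopping level of [8], namely

$$\eta_\infty=\left(1+\frac{\sqrt K\,\delta}{1-\delta}\right)\varepsilon.\tag{5}$$

**Theorem 2:** Let $\|A^*v\|_\infty\le\varepsilon$ and $\delta<1/\sqrt{K+1}$, and assume

$$\min_{i\in S}|x_i|>\eta_\infty+\frac{\eta_\infty}{\tau}.\tag{6}$$

If OMP is stopped as soon as $\|A^*r^k\|_\infty\le\eta_\infty$, it performs exactly $s$ iterations and returns $S$.

The proof is in Section III-C.

*Remark 2:* The hypothesis of [8, Theorem 2] is

$$\min_{i\in S}|x_i|>\frac{\sqrt K\,\varepsilon}{1-\delta}+\frac{\eta_\infty}{\tau}.\tag{7}$$

Its right side exceeds that of (6) by exactly $(\sqrt K-1)\varepsilon$, so Theorem 2 contains that result.

For $\delta,\varepsilon>0$, [7, Theorem 4] shows that no threshold below $2\varepsilon/\tau$ guarantees recovery in the worst case. To compare, put $t=\sqrt{K+1}\,\delta<1$. Then

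$$\frac{\sqrt K\,\delta}{1-\delta}\le\frac{t\sqrt K}{\sqrt{K+1}-1}=t\,\frac{\sqrt{K+1}+1}{\sqrt K}\le\frac{5t}{2}.$$

Hence the right side of (6), divided by $2\varepsilon/\tau$, is at most $(1+5t/2)(1-t/2)\le9/5$ for every $K$. The corresponding ratio for (7) tends to $(\sqrt K+1)/2$ as $\delta\to0$.

For the noiseless case, let $R(x)$ be the maximum of $\|x_U\|_1/\|x_U\|_2$ over nonempty $U\subseteq S$, as in [8].

**Theorem 3:** Let $v=0$, and assume

$$\delta\sqrt{1+R(x)^2}<1.\tag{8}$$

If OMP is stopped as soon as $r^k=0$, it performs exactly $s$ iterations and returns $x$.

The proof is in Section III-D.

*Remark 3:* For $\delta>0$, condition (8) says that $R(x)<\sqrt{1-\delta^2}/\delta$. It forces $\delta<\sqrt2/2$, since $R(x)\ge1$. Thus Theorem 3 is [8, Theorem 3].

## III. Proof

We use two elementary properties.

**(p1):** If $h$ is supported in $U$ and $|U|\le K+1$, then $\|(A^*Ah-h)_U\|_2\le\delta\|h\|_2$.

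Indeed, the vector on the left is $(A_U^*A_U-I)h_U$. By (2), the Hermitian matrix $A_U^*A_U-I$ has all its eigenvalues in $[-\delta,\delta]$.

**(p2):** If $h$ minimizes $\|y-Ah\|_2$ among vectors supported in $U$, then $A^*(y-Ah)$ vanishes on $U$.

These are the normal equations. By (2), the minimizer is unique when $|U|\le K+1$.

Let $z$ be this minimizer for $U=S$, and put

$$w=y-Az,\qquad \mu=\min_{i\in S}|z_i|.$$

By (p2), $A^*w$ vanishes on $S$. The following lemma is needed only for Theorem 2 and is proved in the Appendix.

**Lemma 1:** If $\|A^*v\|_\infty\le\varepsilon$, then $\|z-x\|_\infty\le\eta_\infty$ and $\|A^*w\|_\infty\le\eta_\infty$.

### A. Proof of Theorem 1

*Step 1 (noise).* The decomposition $v=A(z-x)+w$ is orthogonal, so

$$\|A(z-x)\|_2^2+\|w\|_2^2\le\varepsilon^2.\tag{9}$$

Thus $\|w\|_2\le\varepsilon$ and, by (2), $\|z-x\|_2\le\varepsilon/\sqrt{1-\delta}$. Put $\eta=\sqrt{1+\delta}\,\varepsilon$. Every column of $A$ has norm at most $\sqrt{1+\delta}$, so these bounds and (3) give

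$$\|A^*w\|_\infty\le\eta<\tau\mu.\tag{10}$$

*Step 2 (selection).* Suppose that $\Lambda_k$ consists of $k<s$ elements of $S$, as it does for $k=0$. Put

$$m=s-k,\qquad u=z-x^k,\qquad c=A^*r^k,\qquad e=A^*Au-u.$$

The vector $u$ is supported in $S$ and agrees with $z$ at the $m$ indices of $S\setminus\Lambda_k$. We therefore have

$$\|u\|_2\ge\sqrt m\,\mu,\qquad r^k=Au+w,\qquad c=u+e+A^*w.\tag{11}$$

In particular $u_S=c_S-e_S$. By (p2), $c$ vanishes on $\Lambda_k$, so $c_S$ has at most $m$ nonzero entries. The triangle inequality gives

$$\|u\|_2\le\sqrt m\,\|c\|_\infty+\|e_S\|_2.\tag{12}$$

Since $\|e_S\|_2\le\delta\|u\|_2$ by (p1), it follows that

$$\|c\|_\infty\ge(1-\delta)\mu>0.\tag{13}$$

So the next selected index $j$ is not in $\Lambda_k$.

Suppose that $j\notin S$. Then $u_j=0$, so $\|c\|_\infty=|c_j|\le|e_j|+\eta$. Applying (12), Cauchy–Schwarz and (p1), in that order, gives

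$$\|u\|_2-\sqrt m\,\eta\ \le\ \sqrt m\,|e_j|+\|e_S\|_2\ \le\ \sqrt{m+1}\,\|e_{S\cup\{j\}}\|_2\ \le\ \sqrt{K+1}\,\delta\,\|u\|_2.\tag{14}$$

Hence $\sqrt m\,\eta\ge\tau\|u\|_2\ge\sqrt m\,\tau\mu$, contradicting (10). So $j\in S\setminus\Lambda_k$. By induction, $\Lambda_s=S$ unless OMP stops earlier.

*Step 3 (stopping).* For $k<s$, the decomposition $r^k=Au+w$ is orthogonal. By (2), (11) and (10),

$$\|r^k\|_2\ge\|Au\|_2\ge\sqrt{1-\delta}\,\mu>\frac{\sqrt{1-\delta^2}}{\tau}\,\varepsilon\ge\varepsilon,$$

where the last inequality uses $\sqrt{1-\delta^2}\ge1-\delta\ge\tau$. So OMP does not stop early. At $k=s$ we have $r^s=w$ and $\|w\|_2\le\varepsilon$, so it stops and returns $S$. ∎

### B. Proof of Proposition 1

Put $a=\|A(z-x)\|_2$ and $b=\|w\|_2$. By (2), $\mu\ge\min_{i\in S}|x_i|-a/\sqrt{1-\delta}$. By Cauchy–Schwarz, (9) and (4),

$$\frac{a}{\sqrt{1-\delta}}+\frac{\sqrt{1+\delta}\,b}{\tau}\le\sqrt{p^2+q^2}<\min_{i\in S}|x_i|.$$

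Thus (10) holds with $\eta=\sqrt{1+\delta}\,b$. Step 2 uses the noise and magnitude hypotheses only through (10), so it applies unchanged.

Also, (4) and $a\le\varepsilon$ give $\mu>2p-p=p$. As in Step 3, $\|r^k\|_2\ge\sqrt{1-\delta}\,\mu>\varepsilon$ for $k<s$, while $\|r^s\|_2=b\le\varepsilon$. ∎

### C. Proof of Theorem 2

By Lemma 1 and (6), condition (10) holds with $\eta=\eta_\infty$, so Step 2 applies. For $k<s$, (13) gives

$$\|A^*r^k\|_\infty\ge(1-\delta)\mu\ge\tau\mu>\eta_\infty.$$

At $k=s$ we have $\|A^*r^s\|_\infty=\|A^*w\|_\infty\le\eta_\infty$. So OMP stops exactly at $k=s$, with $\Lambda_s=S$. ∎

### D. Proof of Theorem 3

Here $z=x$ and $w=0$. Suppose that $\Lambda_k$ consists of $k<s$ elements of $S$. Define $u,c,e$ as in Step 2, and put $T=S\setminus\Lambda_k$ and $R=R(x)$. Since $u=c-e$, $c_{\Lambda_k}=0$ and $u_T=x_T\ne0$,

$$\|u\|_2^2=x_T^*c_T-u_S^*e_S\le\|x_T\|_1\|c\|_\infty+\|u\|_2\|e_S\|_2.$$

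Using $\|x_T\|_1\le R\|x_T\|_2\le R\|u\|_2$, we obtain (12) with $R$ in place of $\sqrt m$:

$$\|u\|_2\le R\,\|c\|_\infty+\|e_S\|_2.$$

By (p1), $\|e_S\|_2<\|u\|_2$, so $c\ne0$. Thus OMP does not stop, and the next index $j$ is not in $\Lambda_k$. If $j\notin S$, then $\|c\|_\infty=|e_j|$. Cauchy–Schwarz, (p1) and (8) would then give

$$\|u\|_2\le R\,|e_j|+\|e_S\|_2\le\sqrt{1+R^2}\,\delta\,\|u\|_2<\|u\|_2,$$

which is impossible. By induction $\Lambda_s=S$, so $x^s=x$ and $r^s=0$. ∎

## IV. Conclusion

The support recovery theorem of Liu, Fang and Liu follows, with its original constants and over $\mathbb C$, from bounding the single vector $A^*Au-u$ on the support together with one wrong index. The same step proves their other two theorems. For $\delta_{K+1}<1/\sqrt{K+1}$, it also gives the thresholds (4) and (6), which are never larger than theirs. We do not claim that these thresholds are optimal.

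## Appendix

### Proof of Lemma 1

Put $d=z-x$ and $f=A^*Ad-d$. Applying $A^*$ to $v=Ad+w$ gives

$$d+A^*w=A^*v-f.\tag{15}$$

The two vectors on the left have disjoint supports, since $d$ is supported in $S$ and $A^*w$ vanishes there. Restricting (15) to $S$ and using (p1) gives $\|d\|_2\le\sqrt K\,\varepsilon+\delta\|d\|_2$. Hence $\|d\|_2\le\sqrt K\,\varepsilon/(1-\delta)$.

For any index $i$, (p1) with $U=S\cup\{i\}$ gives $|f_i|\le\delta\|d\|_2$. So every entry on the right of (15) has magnitude at most $\varepsilon+\delta\|d\|_2\le\eta_\infty$. By disjointness of the supports, the same bound holds for every entry of $d$ and of $A^*w$. ∎
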